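# The Approximation Threshold of Vectorial Problems with Coupled Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well spatially discrete energies with a fixed number $k\ge 2$ of channels can be minimized in polynomial time. The data term is an arbitrary nonnegative sum over the channels. The channels are coupled by a finite, convex, even penalty $f$ on neighbor differences which vanishes only at zero. The threshold is the largest factor $\gamma(f)$ by which the mean of $f$ can grow when the coordinates of a random vector are made independent. A channelwise convex relaxation attains this factor, and every smaller factor is NP-hard on weighted graphs. If $f(p)=O(|p|^{1+\alpha})$ near zero for some $\alpha>0$, the same hardness holds on the planar pixel grid with unit weights. In particular, the threshold is $\sqrt k$ for $l^2$-coupled total variation on weighted graphs and for its edgewise Huber version on the pixel grid. We also treat nonseparable data terms with quadratic regularization on the $n\times n$ grid. With polynomially many labels, the best possible factor there has exponent exactly one in $n$, unless P = NP.

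**Key words.** convex relaxation, multilabel, vectorial total variation, hardness of approximation, correlation gap

**AMS subject classifications.** 68U10, 68Q17, 68W25, 90C26

## 1. Introduction

### 1.1. Vectorial problems

A scalar labeling problem with a convex regularizer can be solved globally whatever its data term is. This was shown by Ishikawa [10] on graphs and by Pock et al. [21] in the continuum, in both cases by passing to the subgraph of the unknown. For vector-valued unknowns there are several competing relaxations. Some lift each channel separately [9, 22]. Others use measures or currents on the whole product range [3, 14, 18], at a much higher cost.

Strekalovskiy, Chambolle, and Cremers [22] extended channelwise lifting to regularizers which couple the channels. They sought the tightest relaxation that can still be computed. They proved that their functional agrees with the energy on subgraphs, and they observed gaps of a few percent in experiments. Their goal raises a question which is not tied to any one relaxation: how much accuracy must a tractable method lose because of the coupling, and can a larger lifting lose less? We answer this question in the worst case.

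Earlier complexity results concern other aspects of labeling. Thapper and Živný [23] classify the finite families of costs which can be minimized exactly. Li, Shekhovtsov, and Huber [15] prove inapproximability on planar graphs when the interactions may be chosen freely, and Keysers and Unger [12] prove NP-completeness of elastic matching. Metric labeling with arbitrary data terms has a logarithmic approximation [7, 13] and, unless P = NP, no constant one [6]. Under the unique games conjecture, for which a proof has been announced [19], its threshold equals the gap of a linear program on the full label set [11, 17]. These results do not give the threshold for a prescribed convex regularizer with separable data. Our proofs do not use unique games.

Two ingredients of our argument have close precedents. Comparisons of a joint law with the product of its marginals are known as correlation gaps [1], and Makarychev and Sviridenko [16] used a comparison in our direction to bound the gap of a linear program. Our lower bounds start from Feige's multiprover system [8], which has given sharp constants of a related kind for coverage and congestion problems [2, 20]. The new task is to enforce the consistency of such a system using only the given regularizer, at a negligible cost in energy.

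### 1.2. Energy minimization

Let $\Omega$ be the vertex set of a finite graph with rational edge weights $w_{xy}\ge0$, and let $\Gamma\subset\mathbb Q$ consist of $N$ labels. For $u:\Omega\to\Gamma^k$ we consider

$$
E(u)=\sum_{x\in\Omega}g(x,u(x))+\sum_{xy}w_{xy}\,f\big(u(y)-u(x)\big). \tag{1.1}
$$

The data term $g\ge0$ is given by a table of rationals. It is *separable* if $g(x,t)=\sum_i g_i(x,t_i)$ with $g_i\ge 0$. A *regularizer* is a convex, even function $f:\mathbb R^k\to[0,\infty)$ which vanishes exactly at $0$. By convexity,

$$
f(p)\ge c_f|p|_\infty\quad\text{for }|p|_\infty\ge1,\qquad c_f:=\min_{|p|_\infty=1}f(p)>0. \tag{1.2}
$$

Unless stated otherwise, $k\ge2$ and $f$ are fixed. We write $|\cdot|$ for the Euclidean norm and $e_i$ for the unit vectors. The *pixel grid* is the $n\times n$ grid with four-neighborhoods and unit weights.

For a random vector $X$, let $X^\perp$ have independent coordinates with the same marginal laws as $X$. Define

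$$
\gamma(f)=\sup_X\frac{\mathbb E f(X^\perp)}{\mathbb E f(X)}\in[1,\infty], \tag{1.3}
$$

where $X$ ranges over the finitely supported random vectors with $\mathbb Ef(X)>0$.

### 1.3. Contributions

- For every regularizer and separable data, we prove that it is NP-hard to approximate (1.1) on weighted graphs within any factor below $\gamma(f)$. A channelwise relaxation attains $\gamma(f)$. Unless P = NP, no relaxation computable in polynomial time has a better worst-case gap.
- If $f(p)=O(|p|^{1+\alpha})$ near zero for some $\alpha>0$, we prove the same threshold on the pixel grid.
- We evaluate the threshold for all norms, for positive definite quadratic forms, and for Huber penalties. It equals one only for separable $f$.
- For nonseparable data and $f(p)=|p|^2$ on the pixel grid, we prove that the factor $n^{1-\delta}$ is NP-hard for every $\delta>0$, while $O(n\sqrt{\log n}\,\log N)$ is attainable.

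All results concern spatially discrete problems. For isotropic forward differences we obtain the lower bound, but not a matching upper bound. For total variation itself on the unweighted pixel grid, we prove hardness only when $k$ is part of the input.

## 2. Convex relaxation

### 2.1. Channelwise framework

As in [22], we relax each channel separately. A relaxed subgraph indicator is the tail function of a probability vector, so the unknowns are probability vectors $\mu_i(x)$ on $\Gamma$. For separable data, set

$$
\mathcal E(\mu)=\sum_{x,i}\sum_{t\in\Gamma}g_i(x,t)\,\mu_i(x)(t)+\sum_{xy}w_{xy}\min_{X,Y}\mathbb E f(Y-X). \tag{2.1}
$$

The minimum is over jointly distributed $X,Y\in\Gamma^k$ with $X_i\sim\mu_i(x)$ and $Y_i\sim\mu_i(y)$ for all $i$. We use (2.1) as the graph counterpart of the relaxation in [22]. It is convex and agrees with $E$ on Dirac masses. Minimizing it is a linear program of polynomial size. Section 4.2 treats the cheaper decoupled form of [22] for total variation.

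### 2.2. Concrete example: A joint jump

Let $f(p)=|p|$. Suppose that $X=(1,\dots,1)$ with a small probability $\tau$ and that $X=0$ otherwise. Then $\mathbb Ef(X)=\tau\sqrt k$. If the channels decide independently whether to jump, they rarely jump together, and $\mathbb Ef(X^\perp)=\tau k+O(\tau^2)$. Rounding the channels separately can therefore lose a factor $\sqrt k$. One might hope to avoid this loss by storing the joint distribution of the channels. The next theorem shows that this does not help in the worst case.

### 2.3. The threshold

We say that a factor $\gamma'$ is *NP-hard* if it is NP-hard to distinguish $\min E\le T$ from $\min E>\gamma'T$, given an instance and a number $T>0$.

**Theorem 2.1.** *Let $f$ be a regularizer, and consider (1.1) with separable data.*

*(a) If $\gamma(f)<\infty$, then $\min\mathcal E\le\min E\le\gamma(f)\min\mathcal E$. Suppose also that $f$ can be evaluated at rational points to any fixed relative accuracy in polynomial time. Then, for each $\delta>0$, a labeling with $E(u)\le(\gamma(f)+\delta)\min E$ can be found in deterministic polynomial time.*

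*(b) Every factor $1\le\gamma'<\gamma(f)$ is NP-hard. This holds for a fixed label set depending on $f$ and $\gamma'$, and even on $n\times n\times2$ grids with nonnegative weights.*

*(c) If $f(p)=O(|p|^{1+\alpha})$ near zero for some $\alpha>0$, then every factor $1\le\gamma'<\gamma(f)$ is NP-hard on the pixel grid, with $N=O(n)$.*

Part (a) is proved below. Parts (b) and (c) follow from Propositions 3.4 and 3.3, respectively.

A lower bound $B$ with $B\le\min E\le\gamma'B$ distinguishes the two cases in the definition of NP-hardness. Hence, unless P = NP, every lower bound computable in polynomial time has a worst-case gap of at least $\gamma(f)$ on the instances in (b) and (c). This includes the linear program on all $N^k$ labels and every fixed level of a linear or semidefinite hierarchy which can be solved in polynomial time.

### 2.4. Rounding

*Proof of Theorem 2.1(a).* Given $\mu$, draw independent uniform thresholds $s_1,\dots,s_k\in(0,1)$. Let $u_i(x)$ be the $s_i$-quantile of $\mu_i(x)$. This is the scalar rounding of [5, 21], applied independently to each channel. Since $u_i(x)\sim\mu_i(x)$, it preserves the data term in expectation.

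Fix an edge $xy$, take a minimizing pair in (2.1), and put $Z=Y-X$. On the line, the quantile coupling is optimal for every convex function $c$ of the difference [24, section 2.2]. Thus

$$
\mathbb E\,c\big(u_i(y)-u_i(x)\big)\le\mathbb E\,c(Z_i).
$$

Both $u(y)-u(x)$ and $Z^\perp$ have independent coordinates, and $f$ is convex in each coordinate. Replacing one coordinate at a time gives

$$
\mathbb Ef\big(u(y)-u(x)\big)\le\mathbb Ef(Z^\perp)\le\gamma(f)\,\mathbb Ef(Z).
$$

Therefore $\mathbb E\,E(u)\le\gamma(f)\mathcal E(\mu)$. The thresholds produce at most $(|\Omega|N+1)^k$ different labelings, so we can try all of them. Approximate evaluation of $f$ loses a factor arbitrarily close to one. ∎

## 3. Lower bounds

Our separable data terms are specified by finite *lists* $S_i(x)\subset\mathbb Q$. A labeling is *admissible* if $u_i(x)\in S_i(x)$ for all $x$ and $i$. We set $g_i(x,\cdot)=0$ on the list. Off the list we give it a value larger than the lower bound to be proved. It then suffices to consider admissible labelings. For $\Gamma$ we take an arithmetic progression containing all lists.

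### 3.1. Test systems

A *test system* has $k$ groups of variables $V_1,\dots,V_k$ and tests $q=1,\dots,m$. Test $q$ involves one variable $v_i(q)$ from each group. We assume that every variable occurs in a test, and we number the elements of each $V_i$ by $1,\dots,|V_i|\le m$. An *assignment* $\sigma$ consists of maps $\sigma_i:V_i\to\mathcal A=\{0,\dots,A-1\}$. By repeating all tests we may assume that $m$ is large.

We use the following result of Feige [8, section 2.3]. In his terminology, the variables are the questions to the $k$ provers, and the tests are the random strings of the verifier.

**Theorem 3.1 (Feige).** *For $k\ge2$ and $\delta>0$ there are finite alphabets $\mathcal A$ and $\mathcal B$ with the following property. Given a test system and maps $\pi_{q,i}:\mathcal A\to\mathcal B$, it is NP-hard to distinguish two cases.*

- *Positive case: there is an assignment such that, in every test $q$, the $k$ symbols $\pi_{q,i}(\sigma_i(v_i(q)))$ coincide.*
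- *Negative case: for every assignment, these symbols are pairwise distinct in at least a fraction $1-\delta$ of the tests.*

We turn the symbols into jumps. Given maps $b_{q,i}:\mathcal A\to\mathbb Q$, put

$$
\operatorname{cost}_q(\sigma)=f\Big(\big(b_{q,i}(\sigma_i(v_i(q)))\big)_{i=1}^k\Big),\qquad
\operatorname{val}(\sigma)=\frac1m\sum_q\operatorname{cost}_q(\sigma).
$$

**Lemma 3.2.** *Let $1\le\gamma'<\gamma(f)$. There are an alphabet $\mathcal A$, a finite set $S\subset\mathbb Q$, and constants $\theta_1>\gamma'\theta_0>0$ such that, for test systems with maps $b_{q,i}:\mathcal A\to S$, it is NP-hard to distinguish $\min\operatorname{val}\le\theta_0$ from $\min\operatorname{val}\ge\theta_1$. Moreover, $\theta_1\le M:=\max_{S^k}f$.*

*Proof.* By continuity of $f$, there is a sequence $z^1,\dots,z^J\in\mathbb Q^k$, possibly with repetitions, whose uniformly random element $X$ satisfies $\mathbb Ef(X^\perp)>\gamma'\mathbb Ef(X)>0$. Let $S$ be the set of all coordinates of these vectors. Put

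$$
\theta_0=\mathbb Ef(X),\qquad\theta_1=(1-\delta)\,\mathbb Ef(X^\perp),
$$

with $\delta$ so small that $\theta_1>\gamma'\theta_0$.

Take a system from Theorem 3.1. Replace each test $q$ by one test $(q,\zeta)$ for every map $\zeta:\mathcal B\to\{1,\dots,J\}$. This test has the same variables as $q$, and

$$
b_{(q,\zeta),i}(a)=z_i^{\zeta(\pi_{q,i}(a))}.
$$

The number of tests grows by a constant factor. Fix $\sigma$ and $q$, and let $\zeta$ be uniformly random. If the $k$ symbols coincide, the argument of $f$ has the law of $X$. If they are pairwise distinct, it has the law of $X^\perp$. Averaging over $q$ proves the claim. ∎

From now on $m$ denotes the number of tests after this replacement, and $s_0=\max_{s\in S}|s|$.

### 3.2. The pixel grid

We prove a statement which also covers isotropic discretizations. Let $\partial_1,\partial_2$ be forward differences, set to zero where they would leave the grid. For a regularizer $F$ on $\mathbb R^k\times\mathbb R^k$, consider

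$$
E(u)=\sum_x g(x,u(x))+\sum_xF\big(\partial_1u(x),\partial_2u(x)\big). \tag{3.1}
$$

The choice $F(p,p')=f(p)+f(p')$ gives (1.1) on the pixel grid.

**Proposition 3.3.** *Suppose that $F(P)=O(|P|^{1+\alpha})$ near zero for some $\alpha>0$, and put $f=F(0,\cdot)$. For (3.1) with separable data and $N=O(n)$, every factor $1\le\gamma'<\gamma(f)$ is NP-hard.*

*Proof.* Each channel will carry one wide band for each of its variables. The bands run from left to right and move up and down together, so that the variables of each test meet in one place. Bands of different channels may overlap freely.

*Construction.* Take a system from Lemma 3.2. Fix an integer $K\ge2$ with $K\alpha>4$, and put $\ell=2m^K$ and $n=10m^2\ell$. We use the pixels $x=(x_1,x_2)$ with $0\le x_1<n$ and $-n/2\le x_2<n/2$. Test $q$ receives the $\ell/m$ columns

$$
J_q=\{5m\ell q,\dots,5m\ell q+\ell/m-1\}.
$$

Choose $\tau_i:\mathbb Z\to\{4\ell,\dots,4m\ell\}$ with $|\tau_i(x_1+1)-\tau_i(x_1)|\le1$ and

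$$
\tau_i(x_1)=4\ell\,v_i(q)\qquad\text{whenever }|x_1-5m\ell q|\le\ell .
$$

This is possible because $5m\ell-2\ell\ge4\ell(m-1)$. Define

$$
\Phi_i(x)=x_2+\tau_i(x_1),\qquad\chi(s)=\min\{1,\max\{0,2-|s|/\ell\}\}.
$$

Choose an integer $D>2s_0$ such that $F(P)\ge2M$ whenever $|P|_\infty\ge D-2s_0$. The list $S_i(x)$ consists of the numbers

$$
Da\sum_{v\in V_i}\chi\big(\Phi_i(x)-4\ell v\big)+\sum_qb_{q,i}(a)\,\mathbf 1_{J_q\times\{0\}}(x),\qquad a\in\mathcal A. \tag{3.2}
$$

Each sum has at most one nonzero term. All lists lie in an arithmetic progression with $O(\ell)$ elements.

The *core* of $v\in V_i$ is the set $\{x:-\ell\le\Phi_i(x)-4\ell v<\ell\}$. It meets every column in $2\ell$ consecutive pixels, all with $|x_2|\le4m\ell$. The segment $J_q\times\{0\}$ and its neighbors lie in the core of $v_i(q)$ for every $i$.

*Positive case.* Let $\operatorname{val}(\sigma)\le\theta_0$. In (3.2), choose $a=\sigma_i(v)$ wherever the term belonging to $v$ is nonzero. Apart from the terms $b_{q,i}$, each channel then changes by at most $DA/\ell$ between neighbors. Pixels whose stencil avoids the segments $J_q\times\{0\}$ therefore contribute $O(n^2\ell^{-1-\alpha})$ in total.

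Each pixel of $J_q\times\{-1,0\}$ contributes $\operatorname{cost}_q(\sigma)$, except for the last pixel in row $0$. That pixel and the one to the left of the segment contribute $O(1)$. Thus, as $m\to\infty$,

$$
E(u)\le2\ell\theta_0+O\big(m+m^4\ell^{1-\alpha}\big)=2\ell\,(\theta_0+o(1)). \tag{3.3}
$$

*Negative case.* Let $u$ be admissible. At a pixel $x$ in a core of channel $i$, there is a unique *digit* $a\in\mathcal A$ with $|u_i(x)-Da|\le s_0$. Call $x$ *cut* if, in some channel, $x$ and its right or upper neighbor lie in the same core and have different digits. A cut pixel contributes at least $2M$.

Split the core of $v\in V_i$ into the $\ell$ *strands*

$$
\{x:\Phi_i(x)-4\ell v\in\{2s,2s+1\}\},\qquad s\in\mathbb Z,\quad -\ell/2\le s<\ell/2 .
$$

Each strand meets every column. It is connected, because it shifts by at most one row between adjacent columns. If some core has no strand with a constant digit, then each of its strands contains a cut pixel, and $E(u)\ge2\ell M\ge2\ell\theta_1$.

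Otherwise, choose a strand with a constant digit in every core. These digits define an assignment $\sigma$. Consider a column $x_1\in J_q$ other than the last one. If it contains a cut pixel, it contributes at least $2M\ge2\operatorname{cost}_q(\sigma)$.

If it contains none, then in each channel $i$ the digit is constant on the intersection of the column with the core of $v_i(q)$. This intersection meets the chosen strand, so the digit is $\sigma_i(v_i(q))$. The right neighbors of $(x_1,-1)$ and $(x_1,0)$ have the same digits. Hence $\partial_1u=0$ at these two pixels, and each contributes $\operatorname{cost}_q(\sigma)$. Summing over the columns, we obtain in all cases

$$
E(u)\ge2(\ell-m)\theta_1. \tag{3.4}
$$

For large $m$, the ratio of (3.4) to (3.3) exceeds $\gamma'$. The construction has polynomial size. ∎

### 3.3. General regularizers

For total variation the preceding construction fails. The slopes at the sides of a band cost at least as much as a cut through it, however wide the band is. On general graphs there is another way to make consistency cheap.

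**Proposition 3.4.** *For every regularizer $f$ and every $1\le\gamma'<\gamma(f)$, there is a finite label set for which the factor $\gamma'$ is NP-hard for (1.1) with separable data. The graph can be taken to be a weighted $n\times n\times2$ grid.*

The proof is given in Appendix A. We store $L$ copies of the test system in the digits of one label, at widely separated scales. Each candidate label also receives its own small offset, and we include edges which change one offset by one unit. These edges can produce the slopes needed by all $L$ copies, so a consistent labeling pays for the slopes only once. Inconsistencies in different copies require jumps of different orders of magnitude, so their costs add up. For large $L$ the cost of the slopes becomes negligible.

**Remark.** Propositions 3.3 and 3.4 do not depend on the discreteness of the range. In the constructions of section 3.2 and Appendix A.2, let each channel vary in a bounded interval containing the lists, and put $g_i(x,t)=\Lambda\operatorname{dist}(t,S_i(x))$. Choose $\Lambda$ larger than the Lipschitz constant of the regularization term in each single variable. Moving $u_i(x)$ to a nearest list element then does not increase the energy. The minimum is therefore attained at an admissible labeling.

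## 4. Special cases

Let $X=p$ with probability $\tau$ and $X=0$ otherwise. Sending $\tau\to0$ gives

$$
\gamma(f)\ge\sup_{p\ne0}\frac{\sum_if(p_ie_i)}{f(p)}. \tag{4.1}
$$

Equality holds if $f(p)\le\sum_if(p_ie_i)$ for all $p$, since then $\mathbb Ef(X^\perp)\le\mathbb E\sum_if(X_ie_i)$. In that case one can also attain the threshold by replacing $f$ with $\sum_if(p_ie_i)$ and solving $k$ scalar problems.

### 4.1. Separable regularizers

**Proposition 4.1.** *One has $\gamma(f)=1$ if and only if $f(p)=\sum_if(p_ie_i)$ for all $p$.*

*Proof.* Sufficiency is clear. Suppose that $\gamma(f)=1$, and fix $p$ and $i$. Let $\nu$ be the product of the uniform laws on the sets $\{0,p_j\}$. For small $\tau>0$, both measures

$$
\nu\pm\tau\,(\delta_p+\delta_0-\delta_{p_ie_i}-\delta_{p-p_ie_i})
$$

are probability laws with the same marginals as $\nu$. Neither can give $f$ a smaller mean than $\nu$ does. Hence $f(p)=f(p_ie_i)+f(p-p_ie_i)$, and the claim follows by induction. ∎

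Thus, unless P = NP, no nonseparable regularizer admits a polynomial time approximation scheme on weighted graphs.

### 4.2. Total variation for general norms

For a norm $f$, equality holds in (4.1). In particular,

$$
\gamma(\|\cdot\|_\kappa)=k^{1-1/\kappa},\qquad1\le\kappa\le\infty .
$$

The decoupled constraints of [22, sections 3.3 and 3.5] already attain this factor. On one edge they give the term $\|(d_1,\dots,d_k)\|_\kappa$, where $d_i$ is the $L^1$ distance between the tail functions of $\mu_i(x)$ and $\mu_i(y)$. The rounding of section 2.4 satisfies $\mathbb E|u_i(y)-u_i(x)|=d_i$. Therefore

$$
\mathbb E\|u(y)-u(x)\|_\kappa\le\sum_id_i\le k^{1-1/\kappa}\|d\|_\kappa .
$$

This relaxation has only $O(kN)$ variables per vertex and edge. By Theorem 2.1(b), its worst-case factor on weighted graphs is optimal among all polynomial time methods, unless P = NP.

When the number of channels is allowed to grow, hardness appears even on one row of pixels.

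**Proposition 4.2.** *Let $f(p)=|p|$, with $k$ part of the input. For separable data on a path with unit weights, every constant factor is NP-hard.*

*Proof.* Given $\gamma'$, apply Lemma 3.2 to the Euclidean norm in a fixed dimension $k_0>(\gamma')^2$. Use one channel for each variable and the pixels $0,\dots,2m$. Choose an integer $D\ge2s_0+2mM$. The channel of $v\in V_i$ has the list $\{Da+b_{q,i}(a):a\in\mathcal A\}$ at each pixel $2q-1$ with $v_i(q)=v$. At all other pixels it has the list $\{Da:a\in\mathcal A\}$.

A change of digit along the path costs at least $2mM\ge2m\theta_1$. Without such a change, the digits form an assignment $\sigma$, and the energy is $2m\operatorname{val}(\sigma)$. ∎

### 4.3. Huber-TV and powers of the norm

Let $f(p)=H(|p|^2)$ be a regularizer with $H$ concave. Then $H$ is subadditive, so equality holds in (4.1). Jensen's inequality gives

$$
\gamma(f)=\sup_{s>0}\frac{kH(s/k)}{H(s)}.
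$$

For $f(p)=|p|^\kappa$ with $1\le\kappa\le2$, this equals $k^{1-\kappa/2}$.

The formula also applies to $f(p)=h_\varepsilon(|p|)$, where $h_\varepsilon(s)=s^2/(2\varepsilon)$ for $s\le\varepsilon$ and $h_\varepsilon(s)=s-\varepsilon/2$ otherwise. Convexity gives $kf(p/\sqrt k)\le\sqrt k\,f(p)$, and the ratio of the two sides tends to one as $|p|\to\infty$. Hence **the threshold for edgewise Huber-TV with $l^2$-coupling on the pixel grid is exactly $\sqrt k$**, for every $\varepsilon>0$. For color images it is $\sqrt3$.

For the isotropic stencil $F(P)=h_\varepsilon(|P|)$, the same inequalities give

$$
F(p,p')\le f(p)+f(p')\le\sqrt2\,F(p,p').
$$

By Proposition 3.3 and Theorem 2.1(a), its threshold lies between $\sqrt k$ and $\sqrt{2k}$. The lower bound $\sqrt k$ also holds when $|P|$ is replaced by the spectral norm.

The inequality (4.1) can be strict. For $f(p)=|p|^4$ its right-hand side is one. On the other hand,

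$$
\mathbb E|X^\perp|^4=\sum_i\mathbb EX_i^4+\sum_{i\ne j}\mathbb EX_i^2\,\mathbb EX_j^2
\le\mathbb E|X|^4+\Big(1-\frac1k\Big)\big(\mathbb E|X|^2\big)^2\le\Big(2-\frac1k\Big)\mathbb E|X|^4,
$$

with equality when $X$ is uniform on $\{e_1,\dots,e_k\}$. The threshold is therefore $2-1/k$.

### 4.4. Quadratic coupling

Let $f(p)=p^TQp$ with $Q$ symmetric and positive definite. Passing from $X$ to $X^\perp$ keeps the mean and replaces the covariance matrix by its diagonal. Together with (4.1), this gives

$$
\gamma(f)=\max_{p\ne0}\frac{p^T\operatorname{diag}(Q)\,p}{p^TQp}.
$$

For example, the threshold of $p_1^2+2cp_1p_2+p_2^2$ on the pixel grid is $1/(1-|c|)$ for $|c|<1$.

### 4.5. Lipschitz constraint with $l^2$-coupling

The Lipschitz constraint of [22, section 3.7] is not a finite regularizer, but the same construction applies to it. Write $\operatorname{Lip}(u)=\max_{xy}|u(y)-u(x)|$.

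**Proposition 4.3.** *Given channelwise lists on the pixel grid, the least value of $\operatorname{Lip}(u)$ over admissible $u$ can be approximated within $\sqrt k$ in polynomial time. It is NP-hard to distinguish whether this value is at most $1$ or at least $\sqrt k$.*

*Proof.* The least Lipschitz constant of a single channel is found by trying all label differences and solving a cut problem for each [10]. Combining the optimal channels loses at most $\sqrt k$.

For hardness, use the construction of Lemma 3.2 with $z^j=e_j$ for $j=1,\dots,k$ and with $\delta=1/2$. Take the lists (3.2) with $D\ge\sqrt k+2$. In the positive case, each neighbor difference of the labeling constructed there is either a unit vector or has length at most $DA\sqrt k/\ell$. This is at most one for large $m$.

In the negative case, suppose that $\operatorname{Lip}(u)<\sqrt k$. Then no pixel is cut, so the cores define an assignment. Some original test $q$ has $k$ distinct symbols. Let $\zeta$ send the $i$th symbol to $i$. The test $(q,\zeta)$ produces the jump $(1,\dots,1)$, a contradiction. ∎

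### 4.6. Nonseparable data terms

In optical flow the data term itself couples the channels. For arbitrary data terms of this kind, even a separable quadratic regularizer forces a polynomial loss.

**Theorem 4.4.** *Allow arbitrary data terms $g\ge0$ on the $n\times n$ pixel grid.*

*(a) If $F$ is as in Proposition 3.3, then the factor $n^{\alpha-\delta}$ is NP-hard for (3.1) for every $0<\delta<\alpha$, with $N=O(n)$.*

*(b) For (1.1) with $f(p)=|p|^2$ and $n,N\ge2$, the factor $O(n\sqrt{\log n}\,\log N)$ is attainable in polynomial time.*

Since $|p|^2$ satisfies (a) with $\alpha=1$, the two exponents agree when $N$ is polynomial in $n$.

*Proof.* (a) Take a system from Theorem 3.1 with the parameter $1/2$. Use the lists (3.2) with $D=1$ and without the terms $b_{q,i}$. On $J_q\times\{0\}$, let the data term admit only those vectors $(a_1,\dots,a_k)$ for which all symbols $\pi_{q,i}(a_i)$ coincide.

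In the positive case the energy is $O(m^4\ell^{1-\alpha})$. In the negative case, either there are $\ell$ cut pixels, or the strands define an assignment. This assignment violates at least $m/2$ tests, and every column belonging to a violated test contains a cut pixel. Thus $E\ge c_F\ell/2$ by (1.2). The ratio of the two bounds is at least a constant times $m^{K\alpha-4}$, while $n=20m^{K+2}$. Taking $K$ large proves (a).

(b) Let $u^*$ be a minimizer, and let $\mathcal D$ be its regularization term. Fix a pixel $x_0$ and put $R=\max_x|u^*(x)-u^*(x_0)|$. The effective resistance between any two pixels is $O(\log n)$ [4]. Applying this to each channel gives $R^2=O(\mathcal D\log n)$.

Try all of the polynomially many possibilities for $u^*(x_0)$ and $R$, and restrict the labels to the corresponding ball. On this ball, $|s-t|^2\le2R|s-t|$. Hence the metric labeling energy $\widetilde E$ with edge cost $2R|s-t|$ dominates $E$. By the Cauchy–Schwarz inequality,

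$$
\widetilde E(u^*)\le E(u^*)+2R\sqrt{2n^2\mathcal D}=O\big(n\sqrt{\log n}\big)\,E(u^*).
$$

Metric labeling with at most $N^k$ labels can be approximated within $O(k\log N)$ in polynomial time [7, 13]. Apply this algorithm to each $\widetilde E$ and return the best labeling found. ∎

## 5. Conclusion

For separable data on weighted graphs, the loss caused by a convex coupling of the channels is exactly $\gamma(f)$, unless P = NP. A channelwise relaxation attains this factor, so larger liftings cannot improve the worst case. For regularizers of order $|p|^{1+\alpha}$ at the origin, including edgewise Huber-TV, the same holds on the unweighted pixel grid. These are worst-case statements, and they are compatible with the much smaller gaps observed on images in [22]. We have not determined the exact constant for isotropic stencils, or how fast the best factor in Proposition 4.2 grows with $k$.

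## Appendix A. Proof of Proposition 3.4

### A.1. Constants

Take a system from Lemma 3.2. Choose $\delta\in(0,1)$ with $\theta_1-2\delta M>\gamma'\theta_0$, and a rational $\eta$ with $0<\eta\le c_f/(4AkM)$. Put $C_f=1+2\sum_if(e_i)$. Choose an integer $L$ such that

$$
\eta L(\theta_1-2\delta M)>\gamma'(\eta L\theta_0+C_f). \tag{A.1}
$$

Let $D$ be a positive integer such that $f(p)\ge M$ whenever $|p|_\infty\ge D-s_0$. Finally, choose integers

$$
R\ge\max\Big\{2kA^{L+1},\frac{2kDA^{2L}}{\delta}\Big\},\qquad
r_0\ge\max\Big\{R,\max_{|p|_\infty\le R}f(p)\Big\},\qquad
\rho\ge\frac{8AL}{\delta},
$$

and set $r_j=r_0\rho^j$. All these constants depend only on $f$ and $\gamma'$.

### A.2. The instance

For each *level* $j=1,\dots,L$, define a directed graph $H_j$. It has one node for each test and one for each variable. For every pair $(q,i)$ it contains a path

$$
q=z_0\to z_1\to\dots\to z_{r_j}=v_i(q)
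$$

with new interior nodes. On this path define the *amplitudes*

$$
t_{j,i}(z_s)=r_j,\qquad t_{j,i'}(z_s)=r_j-s\quad(i'\ne i).
$$

These definitions agree at shared endpoints. The graph $H_j$ has $kmr_j$ arcs. Let $\lambda_j$ be the law of the tail of a uniformly random arc.

For a tuple $x=(x_1,\dots,x_L)$ of nodes $x_j\in H_j$, put $\lambda(x)=\prod_j\lambda_j(x_j)$. We write $x_{-j}$ for the tuple without its $j$th entry, and $\lambda(x_{-j})$ for the corresponding product.

Let $\mathcal I=\{1,\dots,k\}\times\mathcal A^L$. We use two boxes of *offsets*,

$$
\Xi=\{0,\dots,R-1\}^{\mathcal I},\qquad\Xi^+=\{-A,\dots,R-1\}^{\mathcal I}.
$$

By the choice of $R$, we have $|\Xi^+|/|\Xi|=(1+A/R)^{kA^L}\le2$.

The main vertices of the instance are the pairs $y=(x,\xi)$ with $\xi\in\Xi^+$. The list $S_i(y)$ consists of the numbers

$$
\psi_i(y,a)=\xi(i,a)+\sum_{j=1}^Lt_{j,i}(x_j)\,a_j,\qquad a\in\mathcal A^L. \tag{A.2}
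$$

There are three kinds of edges.

1. **Offset edges.** Join $(x,\xi)$ and $(x,\xi')$ whenever $\xi$ and $\xi'$ differ by one unit in one coordinate. The weight is $\lambda(x)/|\Xi|$.

2. **Transfer edges.** For an arc $z\to z'$ of $H_j$, define
$$
\Delta(i,a)=\big(t_{j,i}(z)-t_{j,i}(z')\big)a_j\in\{0,\dots,A-1\}.
$$
For every $x_{-j}$ and every $\xi\in\Xi$, join $((x_{-j},z),\xi-\Delta)$ and $((x_{-j},z'),\xi)$. The weight is
$$
\omega_j(x_{-j})=\frac{\lambda(x_{-j})}{kmr_j|\Xi|}.
$$
By (A.2), the functions $\psi_i(\cdot,a)$ take the same values at both ends.

3. **Test edges.** For every $j$, $x_{-j}$, test $q$, and $\xi\in\Xi$, attach a new leaf $y^*$ to $y=((x_{-j},q),\xi)$. Its lists are
$$
S_i(y^*)=\{\psi_i(y,a)+b_{q,i}(a_j):a\in\mathcal A^L\}.
$$
The weight is $\eta\,\lambda(x_{-j})/(m|\Xi|)$. Thus the test edges of each level have total weight $\eta$.

The instance has polynomial size, and all lists lie in a fixed finite set. We denote by $E_0(u)$ the energy of the offset and transfer edges.

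### A.3. The positive case

Let $\operatorname{val}(\sigma)\le\theta_0$. We assign a digit to each channel at each node of $H_j$. On a path starting at test $q$, except at its final node, channel $i$ receives the digit $\sigma_i(v_i(q))$, for every $i$. At a variable $v\in V_i$, channel $i$ receives $\sigma_i(v)$ and the other channels receive $0$.

For each tuple $x$ this defines strings $a^i(x)\in\mathcal A^L$. Set $u_i(x,\xi)=\psi_i((x,\xi),a^i(x))$, and use the same strings at the attached leaves.

An offset edge in the coordinate $(i,a)$ costs $f(e_i)$ if $a=a^i(x)$, and it costs nothing otherwise. The offset edges therefore contribute at most $2\sum_if(e_i)$.

A transfer edge costs nothing unless $z'$ is a variable. In that case the strings can change only in position $j$, and only in channels whose amplitude at $z'$ is zero. Evaluating (A.2) at $((x_{-j},z'),\xi)$ shows that each label changes by less than $R$. These edges have total weight $1/r_j$ at level $j$. The transfer edges therefore contribute at most $\sum_jr_0/r_j\le1$.

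The test edges contribute $\eta L\operatorname{val}(\sigma)$. Altogether,

$$
\min E\le\eta L\theta_0+C_f. \tag{A.3}
$$

### A.4. Routes and digits

Fix any admissible labeling $u$. For $j$, $x_{-j}$, $\xi\in\Xi$, $q$, and $i$, define a *route* from $((x_{-j},q),\xi)$ to $((x_{-j},v_i(q)),\xi)$ as follows. It follows the path belonging to $(q,i)$ in $H_j$. For each arc $z\to z'$, it first uses offset edges at $z$ to lower $\xi$ to $\xi-\Delta$, treating the coordinates in a fixed order. It then takes the transfer edge to $((x_{-j},z'),\xi)$.

A route of level $j$ is *broken* if it contains an edge $yy'$ with $|u(y)-u(y')|_\infty\ge r_j/2$. Let $\beta_j$ be the probability of this event when $x_{-j}$ has law $\lambda$ and $\xi,q,i$ are independent and uniform.

**Lemma A.1.** *One has $\sum_j\beta_j\le4AE_0(u)/c_f$.*

*Proof.* Give each route of level $j$ the weight $\omega_j(x_{-j})$. Its probability is then $r_j$ times its weight. A transfer edge of level $j$ lies on exactly one such route, which has the same weight as the edge.

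Consider an offset edge at $x$ in the coordinate $\iota\in\mathcal I$. A route of level $j$ through this edge leaves $x_j$ along one of $kmr_j\lambda_j(x_j)$ arcs. The arc determines $q$, $i$, and $\Delta$. Because the order of the coordinates is fixed, the edge then determines the starting offset $\xi$ in all coordinates except $\iota$. In that coordinate there are at most $A$ possibilities. The routes of level $j$ through the edge thus have total weight at most

$$
A\,kmr_j\lambda_j(x_j)\,\omega_j(x_{-j})=A\lambda(x)/|\Xi|,
$$

which is $A$ times the weight of the edge.

Put $d_{yy'}=|u(y)-u(y')|_\infty$. Summing over the offset and transfer edges gives

$$
\sum_j\beta_j\le A\sum_{yy'}w_{yy'}\sum_{j:\,r_j\le2d_{yy'}}r_j .
$$

The inner sum is geometric, so it is at most $4d_{yy'}$. If it is nonempty, then $d_{yy'}\ge1$, and (1.2) gives $d_{yy'}\le f(u(y)-u(y'))/c_f$. ∎

Call $x_{-j}$ *regular* if $t_{l,i}(x_l)\ge\delta r_l/L$ for all $l>j$ and all $i$. Under $\lambda_l$, the smallest amplitude is uniform on $\{1,\dots,r_l\}$. Hence $x_{-j}$ is regular with probability at least $1-\delta$.

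**Lemma A.2.** *Let $x_{-j}$ be regular. Let $y=((x_{-j},z),\xi)$ and $y'=((x_{-j},z'),\xi')$ be main vertices with $t_{j,i}(z)=t_{j,i}(z')=r_j$. If $a_j\ne a'_j$, then*

$$
|\psi_i(y,a)-\psi_i(y',a')|\ge r_j/2 .
$$

*Proof.* Channel $i$ has the same amplitudes at $y$ and $y'$. Let $l\ge j$ be the largest index with $a_l\ne a'_l$, and let $t$ be the amplitude at this level. Regularity and the choice of $\rho$ give $t\ge8Ar_{l-1}$ and $t\ge r_j$.

Level $l$ contributes at least $t$ in absolute value to the difference. The lower levels and the offsets together contribute at most

$$
A\sum_{1\le l'<l}r_{l'}+R+A\le4Ar_{l-1}\le t/2 .
$$

The difference is therefore at least $t/2\ge r_j/2$. ∎

Taking $y=y'$ in Lemma A.2 shows that, at such a vertex, the label $u_i(y)$ determines the $j$th digit of its string. Every vertex on the route for $(q,i)$ satisfies $t_{j,i}=r_j$. Hence, if $x_{-j}$ is regular and this route is not broken, the $j$th digit of channel $i$ is constant along it.

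### A.5. The negative case

Suppose that $\min\operatorname{val}\ge\theta_1$, and fix a level $j$. For regular $x_{-j}$ and $\xi\in\Xi$, let $\sigma_i(v)$ be the $j$th digit of channel $i$ at $((x_{-j},v),\xi)$, for each $v\in V_i$. This defines an assignment $\sigma$ which depends on $x_{-j}$ and $\xi$, but not on any test.

Call $y=((x_{-j},q),\xi)$ *spread* if $|\psi_i(y,a)-\psi_i(y,a')|\ge D$ for all $i$ and all $a\ne a'$. For uniform $\xi\in\Xi$, each of these inequalities fails with probability at most $2D/R$. Thus $y$ is spread with probability at least $1-2kDA^{2L}/R\ge1-\delta$.

Assume that $x_{-j}$ is regular, that $y$ is spread, and that none of the $k$ routes of level $j$ starting at $y$ is broken. We claim that the test edge $yy^*$ of this level satisfies

$$
f\big(u(y^*)-u(y)\big)\ge\operatorname{cost}_q(\sigma). \tag{A.4}
$$

Choose strings which represent the labels at $y$ and $y^*$. If some channel uses different strings at the two vertices, then its labels differ by at least $D-s_0$. The left-hand side is then at least $M$. Otherwise, channel $i$ jumps by $b_{q,i}(a^i_j)$, where $a^i$ is its string at $y$. The unbroken route gives $a^i_j=\sigma_i(v_i(q))$, so (A.4) holds with equality.

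For each regular $x_{-j}$ and each $\xi$, the mean of $\operatorname{cost}_q(\sigma)$ over $q$ is at least $\theta_1$. The probability that one of the $k$ routes is broken is at most $k\beta_j$. Since all costs lie in $[0,M]$ and $\theta_1\le M$, the test edges of level $j$ contribute at least

$$
\eta\big((1-\delta)\theta_1-\delta M-kM\beta_j\big)\ge\eta\big(\theta_1-2\delta M-kM\beta_j\big).
$$

We sum over $j$ and use Lemma A.1 and the choice of $\eta$:

$$
E(u)\ge\eta L(\theta_1-2\delta M)+E_0(u)\Big(1-\frac{4A\eta kM}{c_f}\Big)\ge\eta L(\theta_1-2\delta M).
$$

Together with (A.1) and (A.3), this proves the proposition for weighted graphs.

### A.6. Embedding in a grid with two layers

Number the vertices $1,\dots,n$ and merge parallel edges. In the grid $\{1,\dots,n\}^2\times\{0,1\}$, represent vertex $s$ by the set of all points $(s,\cdot,0)$ and $(\cdot,s,1)$. These sets are disjoint, and each is connected through the vertical edge at $(s,s)$.

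Place the data term of $s$ at one point of its set. Give all edges within a set a weight so large that any change of label exceeds the lower bound of section A.5. This is possible because the label set is finite and $f$ vanishes only at zero. For $s<s'$, give the vertical edge at $(s,s')$ the weight $w_{ss'}$. All remaining edges receive weight zero.

Labelings which are constant on each set have the same energy as in the original graph, and all other labelings exceed the lower bound. Both cases of the reduction are therefore preserved. ∎
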